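# Games on Generalized Timed Automata: A Decidability Dichotomy and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized timed automata (GTA) extend timed automata with future clocks, which predict the time to a later event. Reachability, liveness and MITL model checking are decidable for safe GTA. Games and branching-time problems face an additional obstacle: for timed automata they are solved through a finite time-abstract bisimulation, and GTA have none.

We classify perfect-information parity games on renaming-free GTA by their *release policy*, the family of sets of future clocks that may be released before they time out. If the policy contains two incomparable sets, then reachability games are undecidable, even for diagonal-free, hence safe, GTA. Otherwise the policy is a chain, which divides the future clocks into layers of sizes $n_1,\dots,n_m$. Parity games are then decidable, even with arbitrary diagonal constraints. For each fixed chain, with constants in binary, they are $h$-EXPSPACE-complete, where $h=(n_1+1)\cdots(n_m+1)-1$.

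The same classification holds for $\mu$-calculus model checking. We also show that timed bisimilarity is Tower-complete for renaming-free GTA without early releases, and undecidable for safe GTA.

## 1 Introduction

Much of the theory of timed automata rests on the fact that the region equivalence is a finite time-abstract bisimulation [4]. Regions decide reachability and liveness. They also underlie the algorithms for timed games [18, 9], branching-time model checking [14] and timed bisimilarity [8], all of which need only exponential time.

*Generalized timed automata* (GTA) [2] add *future clocks*. Such a clock is released to an arbitrary non-positive value and grows until it times out at $0$. Future clocks capture timers and the predicting clocks of event-clock automata [5], and they give concise automata for MITL [1, 3]. They also destroy the finite bisimulation [11, 1].

For the *safe* fragment, which restricts diagonal constraints, reachability is nevertheless decidable [2]. Akshay, Gastin, Govind and Srivathsan [1] proved that liveness is decidable too. Their proof takes a run and changes, in hindsight, the values to which clocks were released. This is not possible in a game, where the opponent has already seen these values and reacted to them. We ask how much of the theory of timed games survives.

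A small example shows that safety is not the relevant restriction. Suppose Eve releases a future clock $y$ and claims that it equals another future clock $x$. Adam may accept the claim and play on. He may instead wait for the two timeouts, and win unless they coincide. A diagonal-free automaton thus enforces the constraint $x=y$.

What matters is which predictions can be withdrawn. The *release policy* of a GTA lists the sets of future clocks that it releases without first checking that they are timed out or inactive. We call the policy *nested* if these sets are totally ordered by inclusion. This is the discipline of nested timeout blocks, where aborting a block aborts all the blocks inside it.

Our results concern GTA without clock renamings, with constants in binary, and games in which both players see all clock values.

- **Decidability.** Parity games are decidable for a policy if and only if it is nested (Theorems 7 and 13). The algorithm allows arbitrary diagonal constraints, and the undecidability proof uses none.
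- **Complexity.** For every fixed nested policy the problem is $h$-EXPSPACE-complete, where $h$ is an explicit number, the *height* of the policy (Theorem 12).
- **Model checking.** The same classification holds for the $\mu$-calculus. Liveness and MITL model checking are decidable for all GTA with a nested policy, including unsafe ones (Corollaries 14 and 15).
- **Bisimilarity.** Timed bisimilarity is Tower-complete without early releases, and undecidable for safe GTA (Corollary 16).
- **Ordinary timed automata.** On their full configuration graphs, the $\mu$-calculus with only backward modalities is Tower-complete. With both directions it is undecidable (Corollary 17).

For a fixed number $k\ge1$ of future clocks, the classification includes the following cases.

| Sets that may be released early | Parity games |
|---|---|
| none | $k$-EXPSPACE-complete |
| $\{x_1\}$ | $(2k-1)$-EXPSPACE-complete |
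| $\{x_1\},\{x_1,x_2\},\dots,\{x_1,\dots,x_k\}$ | $(2^k-1)$-EXPSPACE-complete |
| $\{x_1\},\{x_2\}$ (for $k\ge2$) | undecidable |

The closest earlier results concern one unbounded counter. Serre [21] solved one-counter parity games in PSPACE, and our algorithm ends with a call to his. Jančar, Osička and Sawa [15] proved that countdown games are EXPSPACE-complete when the first player chooses the initial value. Our lower bound for height $1$ is essentially theirs, and we iterate it with Stockmeyer's yardstick method [22]. Games with several timers of fixed durations are EXPTIME-complete [13]. Timed games with delayed control [17] also schedule events in advance, but there undecidability comes from an unbounded number of pending events.

Our upper bound adapts Walukiewicz's idea of replacing part of a play by a claim about its outcomes [23]. A cost of one exponential per resource is familiar from pebble automata [12], whose pebbles obey a stack discipline. Future clocks obey no such discipline, even under a nested policy: they time out in any order, and each can be reused while the others keep running. Our main tool is a rank on releases that takes the place of the stack height.

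**Organization of the paper.** Section 2 defines the games. Section 3 gives the algorithm, and Section 4 the lower bounds. Section 5 treats model checking and bisimilarity.

## 2 Preliminaries

Let $X=X_H\uplus X_F$ be a finite set of *history* and *future* clocks. A *valuation* $v$ maps history clocks to $[0,+\infty]$ and future clocks to $[-\infty,0]$. We put $v(0)=0$.

A *guard* is a conjunction of constraints $x-y\triangleleft c$ with $x,y\in X\cup\{0\}$, ${\triangleleft}\in\{<,\le\}$ and $c\in\mathbb Z\cup\{\pm\infty\}$. A constraint is *diagonal* if $x,y\in X$. As in [2], a sum with a term $+\infty$ equals $+\infty$. Guards can express $x=-\infty$ and $x>-\infty$. We write $\{r\}=r-\lfloor r\rfloor$.

**GTA syntax and semantics.** A GTA has finitely many locations and transitions $(q,a,\mathsf{prog},q')$. Here $a$ is an action, and $\mathsf{prog}$ is a sequence of guards and *changes* $[R]$ with $R\subseteq X$. This is the model of [2]; we do not use the renamings of [1]. Constants are written in binary.

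A configuration is a pair $(q,v)$. A delay $\delta\ge0$ adds $\delta$ to all clocks, and is allowed if no future clock becomes positive. A transition executes its program from left to right, in zero time. Each guard must hold when it is met. A change $[R]$ resets the history clocks of $R$ to $0$ and *releases* its future clocks to arbitrary values in $[-\infty,0]$. A *step* consists of a delay, a transition, and an execution of its program.

In an *initial configuration*, history clocks are $0$ or $+\infty$ and future clocks are $-\infty$. A first transition can give the future clocks other values.

**Release policies.** A change $[R]$ is *checked* if, for every $x\in R\cap X_F$, a guard immediately before it has the conjunct $x=0$ or $x=-\infty$. Safety [2] asks for such a check only for future clocks that occur in diagonal constraints between future clocks. In particular, diagonal-free GTA are safe.

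**Definition 1.** A *policy* over a nonempty set $X_F$ is a family $\mathcal R$ of subsets of $X_F$. A GTA with future clocks $X_F$ *obeys* $\mathcal R$ if $R\cap X_F\in\mathcal R$ for each of its unchecked changes $[R]$.

The policy is *nested* if it is totally ordered by inclusion. In that case, list $\mathcal R\cup\{\emptyset,X_F\}$ as
$$\emptyset=R_0\subsetneq R_1\subsetneq\dots\subsetneq R_m=X_F .$$
The $j$-th *layer* is $R_j\setminus R_{j-1}$. If it has $n_j$ elements, the *height* of $\mathcal R$ is $h=\prod_{j=1}^m(n_j+1)-1$.

**The game problem.** In a parity game every vertex has an owner, Eve or Adam, and one of finitely many priorities. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. Such games are determined on arbitrary graphs [19].

A *GTA game* gives each location $q$ an owner and a priority $\Omega(q)$, and marks some transitions as *interrupts*. At $(q,v)$, the owner proposes a step whose transition is not an interrupt, and loses if there is none. The opponent either accepts this step, or replaces it by a step that uses an interrupt and a delay that is no longer. The player whose step is taken thus chooses the released values.

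Without interrupts these are turn-based games. Interrupts model uncontrollable actions. Time divergence is a Büchi condition on one more history clock, so it can be included in the objective without changing the policy. In a *reachability game*, Eve must reach a designated location.

The problem $\mathrm{Game}(\mathcal R)$ asks whether Eve wins a given GTA game that obeys $\mathcal R$, from a given initial configuration. The number of history clocks is not bounded.

Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. The class $h$-EXPSPACE allows space $\exp_h(n^{O(1)})$. The class Tower allows time bounded by a tower of exponentials of elementary height, and Tower-hardness refers to elementary reductions [20].

**Comparing two games.** Suppose some vertices of a game are marked as *checkpoints*. A *round* starts at a checkpoint and is *finished* at the next visit to a checkpoint $\gamma$. Its *outcome* is then $(c,\gamma)$, where $c$ is the largest priority after its first vertex. A round that never finishes is a complete play.

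A player *enforces* a set $Z$ of outcomes from a checkpoint if some strategy makes every finished round have its outcome in $Z$, and wins every unfinished round.

**Lemma 2.** *Let $\pi$ map the checkpoints of a parity game $G$ to those of a parity game $G'$, and put $\pi(c,\gamma)=(c,\pi(\gamma))$. Suppose that for each checkpoint $\gamma$ of $G$ there is a player $P$ such that, for every set $Z$ of outcomes of $G'$,*
$$P\text{ enforces }\pi^{-1}(Z)\text{ from }\gamma\iff P\text{ enforces }Z\text{ from }\pi(\gamma).$$
*Then every checkpoint $\gamma$ has the same winner as $\pi(\gamma)$.*

*Proof.* By determinacy of a single round, the opponent of $P$ enforces a set exactly when $P$ does not enforce its complement. So the equivalence holds for both players.

Let player $Y$ win from $\pi(\gamma)$ with strategy $\sigma$. While playing in $G$, player $Y$ maintains a history of $G'$ that is consistent with $\sigma$. At a checkpoint, let $Z$ be the set of outcomes of the finished rounds that extend this history consistently with $\sigma$. Since $\sigma$ is winning, $Y$ enforces $Z$ in $G'$, and hence $\pi^{-1}(Z)$ in $G$.

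Player $Y$ plays the round accordingly. If it does not finish, $Y$ wins. Otherwise $Y$ extends the history by a round with the corresponding outcome. If all rounds finish, the two plays have the same largest recurring priority, so $Y$ wins again. ∎

We add $2$ to all priorities before each construction. The *waiting priority* of Eve is $1$, and that of Adam is $0$. It never affects an outcome, and a player who stays forever at their own waiting priority loses.

## 3 Solving games with nested policies

In this section we fix a nested policy, with sets $R_0,\dots,R_m$ and height $h$.

**Overview of our solution.** We first separate fractional parts from integer parts. This gives a game with finitely many states and one integer timer for each future clock.

We then remove the moves that set timers. Suppose a player sets $x$, and no other timer is set for a while. We would like to let this player decide later when $x$ expires. That would be an unfair advantage, since the decision could depend on the opponent's moves in the meantime. We therefore make the player answer all these moves at once, by a subset construction. The player then learns nothing by waiting.

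Ranks identify the moves to which this argument applies. There are $h$ ranks, and removing one costs an exponential.

**From clocks to timers.**

**Definition 3.** A *timer game* has a finite set of states, and its timers are the elements of $X_F$. Each state $p$ has an owner, a priority $\Omega(p)$ and a set $S(p)$ of *pending* timers. A configuration is a pair $(p,\nu)$ with $\nu\colon S(p)\to\mathbb N_{>0}$. There are three kinds of states.

- At a *choice state*, the owner picks one of the given edges $p\to q$. Each edge satisfies $S(q)=S(p)\setminus R_j$ for some $j\ge0$. The timers of $R_j$ are *cancelled*, and the others keep their values.
- A *set state* has a timer $x\notin S(p)$ and a successor $p^+$ with $S(p^+)=S(p)\cup\{x\}$. The owner gives $x$ any positive integer value.
- At a *tick state*, all pending timers decrease by one. Let $E$ be the set of those that reach $0$, or *expire*. The next state is a given state $p\cdot E$ with $S(p\cdot E)=S(p)\setminus E$.

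We count $2^{|X_F|}$ as part of the size of a timer game. The encoding in the next proof is a variant of the infinite-index bisimulation $\approx_M$ of [1].

**Lemma 4.** *From a GTA game that obeys $\mathcal R$, with an initial configuration, one can compute in exponential time a timer game with the same winner. It starts with no timer pending.*

*Proof.* Let $M\ge1$ bound the absolute values of the finite constants. Extend valuations by $v(z)\in[0,1)$, the elapsed time modulo $1$, which does not influence the game. For a future clock $x$ with a finite value, put $n_x=\lfloor v(z)-v(x)\rfloor\in\mathbb N$. Then
$$\lfloor v(x)\rfloor=\begin{cases}-n_x-1&\text{if }v(z)<\{v(x)\},\\-n_x&\text{otherwise.}\end{cases}\tag{1}$$

Call $z$, and every clock with a value in $(-\infty,M]$, *small*. The *shape* of $v$ records:

- which clocks are infinite and which are small;
- the order of the fractional parts of the small clocks, and which of these parts are $0$;
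- the integer parts of the small history clocks;
- the truth values of all constraints $x-y\triangleleft c$ with $x,y\in X_H$ and $|c|\le M$;
- the set $S$ of finite future clocks with $n_x\ge1$.

There are exponentially many shapes. The *code* of $v$ is its shape together with $(n_x)_{x\in S}$. Codes have three properties.

*(a) Delays.* As time elapses, the code runs through a sequence determined by the first code. As for regions, the next code arises when the small clocks with fractional part $0$ leave their integers. If there are none, it arises when the small clocks with the largest fractional part reach an integer.

The sequence stops when a future clock is $0$, that is, when a finite future clock outside $S$ has fractional part $0$. Any finite future clock outside $S$ reaches $0$ before $z$ next returns to $0$. The numbers $n_x$ change only at such a return, and then all decrease by one. So passing to the next code is either a change of shape alone or a tick.

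*(b) Changes.* The shapes obtainable by $[R]$ depend only on the current shape. This is the usual fact for resets. A released clock either becomes $-\infty$ or receives a fractional part at any place in the order.

By (1), every place is compatible with every value $n_x\ge1$. The value $n_x=0$ is possible exactly when the fractional part is $0$ or exceeds $v(z)$. Hence, once the new shape is chosen, the released clocks in the new set $S$ can be given arbitrary positive numbers $n_x$. The other numbers do not change.

*(c) Guards.* The truth of a guard is determined by the shape and by the numbers $n_x$ and $n_x-n_y$, truncated to $[-M-1,M+1]$.

Indeed, for finite future clocks, $v(x)-v(y)$ differs from $n_y-n_x$ by less than $1$, and the shape gives the sign of this error. Next let $x$ be a finite future clock, and let $y$ be $0$ or a finite history clock. If $n_x>M$ or $v(y)>M$, then $v(y)-v(x)>M$. Otherwise we know both integer parts and the order of the fractional parts. The shape decides all other constraints.

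By (c), a guard can be tested by a *checker* with exponentially many states and no set states. The checker ticks until no timer is pending. It counts, up to $M+1$, the ticks since its start and since each expiry, and so learns the truncated numbers. It then ends the play.

*The timer game.* The checkpoints have a state $(q,\text{shape})$ of priority $\Omega(q)$ and timer values $(n_x)_{x\in S}$. Let $P$ own $q$. A round follows the sequence in (a). At each code, the opponent may fire an interrupt or pass. After a pass, $P$ fires a non-interrupt transition or moves to the next code, if there is one.

A player who fires a transition goes through its program as follows.

- At a guard, the other player may challenge. The checker is then run, and the challenger wins exactly when the guard is false.
- At a change $[R]$, the firing player picks a new shape, cancels the pending timers of $R$, and sets timers as in (b).

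If the change is unchecked, the cancellation is a legal edge, because $R\cap X_F$ is some $R_j$. If it is checked, a timer of $R$ can be pending only after a false guard, and in that case we let the firing player lose. All intermediate states have the waiting priority of $P$.

*Correctness.* Let $\pi$ send a configuration to its location and code. In the GTA game, $P$ enforces $\pi^{-1}(Z)$ exactly when there is a proposal such that it, and every interrupt step that can replace it, has its outcome in $\pi^{-1}(Z)$. Given such a proposal, $P$ enforces $Z$ in the timer game by imitating it and challenging exactly the false guards.

Conversely, let $P$ enforce $Z$ in the timer game. Consider the opponent who always passes and challenges exactly the false guards. Against this opponent, $P$ must fire a transition at some $i$-th code, with all guards true and an outcome in $Z$. By (a) and (b), this corresponds to a proposal.

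Any interrupt step that can replace the proposal occurs at one of the first $i$ codes. The opponent could have fired it there, and $P$ could not have challenged it successfully. So its outcome is in $Z$ as well. Lemma 2 applies. ∎

**Ranks.** Give each timer $x$ of layer $j$ the *weight* $w(x)=\prod_{i<j}(n_i+1)$, and extend $w$ additively to sets. By induction on $j$,
$$w(R_{j-1})=w(x)-1\quad\text{for $x$ in layer $j$},\qquad w(X_F)=h.\tag{2}$$
Let $p$ be a set state whose timer $x$ lies in layer $j$. Define
$$K(p)=\{x\}\cup\bigl(S(p)\setminus R_{j-1}\bigr),\qquad \operatorname{rank}(p)=w(K(p))\in\{1,\dots,h\}.$$
Every set $R_i$ that meets $K(p)$ contains $x$. So no timer of $K(p)$ can be cancelled unless $x$ is cancelled too.

**Lemma 5.** *If $p$ and $q$ are set states and $K(p)\subseteq S(q)$, then $\operatorname{rank}(q)>\operatorname{rank}(p)$.*

*Proof.* Let $q$ set the timer $y$ of layer $j$. By (2),
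$$\operatorname{rank}(q)\ge w(y)+w(K(p)\setminus R_{j-1})>w(R_{j-1})+w(K(p)\setminus R_{j-1})\ge w(K(p)).\qquad∎$$

**Eliminating the top rank.** The next lemma is the core of the algorithm.

**Lemma 6.** *Let $G$ be a timer game of size $N$ whose set states have rank at most $r\ge1$. In time $2^{N^{O(1)}}$ one can compute a timer game $G'$ whose set states have rank less than $r$. Every configuration of $G$ is a configuration of $G'$ with the same winner.*

*Proof.* We replace every set state $p$ of rank $r$ by a gadget. Let $P$ be the owner of $p$, let $x$ be its timer, and put $K=K(p)$.

Call a state $q$ *inner* if $K\subseteq S(q)$. The state $p^+$ is inner. By Lemma 5, no inner state is a set state. The *phase* that starts at $p$ lasts until the play next reaches a state that is not inner. This happens in one of two ways: an edge cancels $x$, or a timer of $K$ expires.

*Traces.* A *trace* is a pair $(q,c)$ of a state and a priority, where $c$ records the largest priority seen since leaving $p$. A move to $q'$ updates it to $(q',\max(c,\Omega(q')))$. The trace is *inner* if $q$ is inner. It is *halted* if $q$ is a tick state or is not inner. It *fits* a set $S$ of timers if $S(q)=(S\cup\{x\})\setminus R_j$ for some $j$.

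Until a halted trace is reached, the play uses only choice edges and does not depend on timer values. For a set $A$ of traces and a set $B$ of halted traces, write $A\Rightarrow B$ if, from each trace of $A$, player $P$ has a strategy such that:

- the first halted trace reached, if there is one, belongs to $B$;
- $P$ wins every play that reaches no halted trace.

This relation is decided by solving a finite parity game.

*The gadget.* Its main states are the pairs $(A,S)$, where $K\setminus\{x\}\subseteq S\subseteq S(p)$ and $A$ is a set of inner traces that fit $S$. The pending set of $(A,S)$ is $S$, so $x$ is not pending. The state $p$ becomes a choice state with a single edge to $(\{(p^+,\Omega(p^+))\},S(p))$. From $(A,S)$, play proceeds as follows.

1. $P$ picks a set $B$ of halted traces that fit $S$, with $A\Rightarrow B$.
2. The opponent either *exits* by a non-inner trace of $B$, or passes.
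3. $P$ declares whether $x$ expires at the coming tick, and a tick is performed. Let $E$ be the set of expired timers, including $x$ if so declared. Let $A'$ consist of the inner traces $(q,c)$ of $B$, each updated by the move to $q\cdot(E\cap S(q))$.
4. If $E\cap K=\emptyset$, play continues from $(A',S\setminus E)$.
5. Otherwise, $P$ sets the timer $x$ if $x\notin E$. Then, whether or not $x$ was set, the opponent must exit by a trace of $A'$.

To exit by $(q,c)$ is to visit a state of priority $c$ and then take an edge to $q$. All other new states have the waiting priority of $P$.

*The gadget is well formed.* In step 2 we have $S(q)=(S\cup\{x\})\setminus R_j$ for some $j$. Since $q$ is not inner, $R_j$ meets $K$ and so contains $x$. Thus $S(q)=S\setminus R_j$, and the exit is a legal edge.

Each trace of $A'$ has a pending set of the form $((S\cup\{x\})\setminus E)\setminus R_j$. In step 4 these traces are therefore inner and fit $S\setminus E$. In step 5 the pending set just before the exit is $(S\cup\{x\})\setminus E$, so this exit is legal too.

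New set states occur only in step 5, after a timer of $K\setminus\{x\}$ has expired. Their rank is $w(K\setminus E)<r$.

*Correctness.* In $G$, give each $p$ a private copy of its inner states, to be used during its phase. This changes no winner. In both games, take as checkpoints the configurations whose state is an original one. A round from $p$ is then a phase in $G$ and a visit to the gadget in $G'$. All other rounds are single moves, and are the same in both games. By Lemma 2, it suffices to show that $P$ enforces the same sets $Z$ from $(p,\nu)$ in both games.

Put $S_t=\{y\in S(p):\nu(y)>t\}$. After $t$ ticks of the round, in either game, a pending timer $y\ne x$ has value $\nu(y)-t$. If $x$ was set to $n$ in $G$ and is still pending, it has value $n-t$. So, given $n$ and $t$, a trace determines a configuration and an outcome.

Suppose that $P$ enforces $Z$ in $G$ by setting $x$ to $n$ and following a strategy $\sigma$. Let $\ell$ be the minimum of $n$ and the values $\nu(y)$ for $y\in K\setminus\{x\}$. Consider the phases consistent with $\sigma$. Let $A_0$ consist of the initial trace, and let $A_t$ be the set of their traces just after the $t$-th tick. For $t<\ell$, let $B_t$ be the set of the first halted traces that they reach from that point on.

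For $t<\ell$, the traces in $A_t$ and $B_t$ fit $S_t$, because a union of sets $R_j$ is again such a set. Moreover $A_t\Rightarrow B_t$: for each trace of $A_t$, choose a history that leads to it and continue with $\sigma$.

In the gadget, $P$ plays $B_0,\dots,B_{\ell-1}$. If $n=\ell$, then $P$ declares the expiry of $x$ at tick $\ell$. Otherwise $P$ sets $x$ to $n-\ell$ after that tick. The gadget computes exactly the sets $A_1,\dots,A_\ell$. Every exit gives the outcome of a phase consistent with $\sigma$, and this outcome lies in $Z$. If the opponent always passes and $A_\ell$ is empty, the opponent is stuck. So $P$ enforces $Z$ in $G'$.

Conversely, suppose that $P$ enforces $Z$ in $G'$. Consider the play in which the opponent always passes in step 2. Player $P$ can neither get stuck nor stay in the gadget forever. So this play reaches step 5 after some number $\ell\ge1$ of ticks, and it yields
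$$A_0\Rightarrow B_0,\quad\dots,\quad A_{\ell-1}\Rightarrow B_{\ell-1},\quad A_\ell .$$
Put $n=\ell$ if $P$ declared the expiry of $x$. Put $n=\ell+n'$ if $P$ set $x$ to $n'$.

In $G$, let $P$ set $x$ to $n$ and, after $t<\ell$ ticks, follow a strategy that witnesses $A_t\Rightarrow B_t$. By induction, the trace after $t$ ticks lies in $A_t$. Hence the phase is unfinished and won by $P$, or it ends in a non-inner trace of some $B_t$, or it ends in a trace of $A_\ell$. In the last two cases, the opponent could have exited the gadget by the same trace after the same number of ticks. So the outcome lies in $Z$.

*Size.* There are at most $N^2$ traces and at most $N$ sets $S$. The gadgets, including the relation $\Rightarrow$, can therefore be computed in time $2^{N^{O(1)}}$. ∎

For the last rank we use Serre's theorem [21]. It concerns parity games on one-counter processes with increments, decrements and zero tests, where owners and priorities are attached to control states. It states that the winner from a configuration with counter $0$ can be found in PSPACE.

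**Theorem 7.** *If $\mathcal R$ is nested and has height $h$, then $\mathrm{Game}(\mathcal R)$ is in $h$-EXPSPACE. If the nested policy is part of the input, the problem is in Tower.*

*Proof.* Apply Lemma 4, and then apply Lemma 6 for $r=h,\dots,2$. In time $\exp_h(n^{O(1)})$ we obtain a timer game whose set states all have rank $1$. At such a state the timer lies in the first layer, and so no other timer is pending. Since the game starts with no pending timer, at most one is ever pending.

This is a one-counter game. Setting a timer is a nonempty loop of increments, controlled by the owner at their waiting priority. Cancelling it is a loop of decrements down to $0$. Ticking it is a decrement followed by a zero test. Serre's theorem gives the space bound.

For the second statement, note that $h<2^{|X_F|}$ and that the constructions are uniform in the policy. ∎

**Remark 8.** Although there is no finite bisimulation, the winning regions have a finite description. Eliminate rank $1$ as well, so that no set state remains. Write timer values as the word $E_1\cdots E_\ell$, where $E_t=\{x:\nu(x)=t\}$ and $\ell$ is the largest value. The winning states for $E_1\cdots E_\ell$ are obtained from those for $E_2\cdots E_\ell$ by solving a finite parity game. So, for each location and shape, the winning codes form an effectively regular language.

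## 4 Lower bounds

### 4.1 Timer programs

We describe our reductions by *timer programs*. These are finite flowcharts over timers with values in $\mathbb N$, all initially $0$. The instructions are:

- a finite choice by Eve or by Adam;
- a test whether a timer is $0$;
- $\mathsf{set}\ x$, used only when $x$ is $0$, in which Eve gives $x$ a positive value;
- $\mathsf{cancel}\ R$ for $R\in\mathcal R\cup\{\emptyset\}$, which makes the timers of $R$ zero;
- $\mathsf{tick}^D$ with $D\ge1$ in binary, which replaces every value $n$ by $\max(n-D,0)$;
- $\mathsf{win}$ and $\mathsf{lose}$, which end the play.

We write $\mathsf{tick}$ for $\mathsf{tick}^1$. Eve wins exactly the plays that reach $\mathsf{win}$.

**Lemma 9.** *A timer program can be translated in polynomial time into a GTA reachability game with the same winner. The GTA obeys $\mathcal R$, is diagonal-free, and has one history clock and no interrupts.*

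*Proof.* The value $0$ is represented by $v(x)=-\infty$. A value $n>0$ is represented by any $v(x)$ with $\lceil-v(x)\rceil=n$. The history clock $z$ is $0$ between instructions, and all transitions except those for ticks require $z=0$. Adam owns the locations of his choices, and Eve executes everything else.

A test uses the guards $x=-\infty$ and $x>-\infty$. Setting and cancelling are the programs
$$x=-\infty;\ [x];\ -\infty<x<0\qquad\text{and}\qquad [R];\ \textstyle\bigwedge_{x\in R}x=-\infty .$$
The location for $\mathsf{tick}^D$ has one loop for each $x\in X_F$ and one exit, with the programs
$$x=0\wedge z\le D;\ [x];\ x=-\infty\qquad\text{and}\qquad z=D\wedge\textstyle\bigwedge_{x\in X_F}x<0;\ [z].$$
Eve is never stuck there. She must deactivate exactly the clocks that time out within $D$ time units, and leave after exactly $D$ time units. ∎

### 4.2 Nested policies

As in [15], we read a computation table as a sequence defined by a recurrence.

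We use deterministic Turing machines that start on the left end of a tape $\triangleright\,\square^{D-1}\triangleleft$, where $D\ge2$. They never overwrite or cross the end markers. They either run forever or accept by entering a special state on $\triangleright$.

**Lemma 10.** *From such a machine one can compute in polynomial time an alphabet $\Gamma$, with symbols $\bot$ and $\checkmark$, and a map $f\colon\Gamma^4\to\Gamma$ with the following property. For any $D\ge2$, put $a(d)=\bot$ for $d\le0$, and*
$$a(d)=f\bigl(a(d-1),\,a(d-D),\,a(d-D-1),\,a(d-D-2)\bigr)\qquad\text{for }d\ge1 .$$
*If the machine accepts after $t$ steps, then $a(d)=\checkmark$ exactly for $d=t(D+1)+1$. Otherwise $\checkmark$ does not occur.*

*Proof.* Let $a(1)a(2)\cdots$ list the successive configurations, each of length $D+1$, with the state attached to the scanned cell. After acceptance, erase the state and repeat the tape forever. Let $\checkmark$ be $\triangleright$ with the accepting state attached.

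Position $d$ lies in the first configuration exactly when $a(d-D-1)=\bot$. In that case it is the first cell if $a(d-1)=\bot$, the last cell if $a(d-D)\ne\bot$, and blank otherwise.

In later configurations, the last three arguments of $f$ give the previous contents of the cell and of its neighbours. At an end of the tape, the spurious neighbour is $\bot$ or the opposite marker, and $f$ ignores it. ∎

Let $\mathcal C$ be a machine that counts in base $4$ on its $D-1$ inner cells and accepts on overflow. It takes at least $4^{D-1}\ge2^D$ steps.

Fix a machine $\mathcal M$ and a number $D_{h+1}\ge2$. For $i=h,\dots,2$, let $f_i$ and $a_i$ be given by Lemma 10 for $\mathcal C$ and $D_{i+1}$. Let $D_i$ be the unique position of $\checkmark$ in $a_i$, so that $D_i\ge2^{D_{i+1}}$. Finally, let $f_1$ and $a_1$ be given by Lemma 10 for $\mathcal M$ and $D_2$.

**Sharing timers between levels.** Level $i$ of our program evaluates $a_i$ at the value of a timer $y_i$. There can be exponentially more levels than timers, so we allocate the timers by counting in a mixed radix.

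Put $K_0=\emptyset$. Given $K_i\ne X_F$, let $j$ be least with $R_j\not\subseteq K_i$. Choose $y_{i+1}\in R_j\setminus K_i$, and put
$$C_i=R_{j-1},\qquad K_{i+1}=(K_i\setminus C_i)\cup\{y_{i+1}\}.$$
Then $C_i\subseteq K_i$, and $y_{i+1}$ lies in layer $j$. By (2), $w(K_{i+1})=w(K_i)+1$, so the sequence continues up to $K_h=X_F$. Also $C_i\in\mathcal R\cup\{\emptyset\}$, because $j-1<m$.

**The program.** For $1\le i\le h$ and a symbol $s$, the block $\mathsf{Eval}_i(s)$ is as follows.

1. If $y_i$ is $0$, the play ends, and Eve wins exactly when $s=\bot$.
2. Eve picks $(s_0,s_1,s_2,s_3)$ with $f_i(s_0,s_1,s_2,s_3)=s$, and loses if there is none.
3. Adam picks $e\in\{0,1,2,3\}$. If $e=0$, tick once. Otherwise run $\mathsf{Jump}_i$ and then tick $e-1$ times.
4. Go to $\mathsf{Eval}_i(s_e)$.

The block $\mathsf{Jump}_h$ is $\mathsf{tick}^{D_{h+1}}$. In $\mathsf{Jump}_i$ with $i<h$, Eve sets $y_{i+1}$, and Adam chooses between two options:

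- *accept:* tick until $y_{i+1}$ is $0$, and resume;
- *object:* cancel $C_i$ and go to $\mathsf{Eval}_{i+1}(\checkmark)$, without returning.

**Lemma 11.** *Suppose that all nonzero timers lie in $K_i$ and that $y_i$ has value $d$. Then Eve wins from $\mathsf{Eval}_i(s)$ if and only if $a_i(d)=s$.*

*Proof.* We use downward induction on $i$ and, for fixed $i$, induction on $d$. The case $d=0$ is step 1.

Consider $\mathsf{Jump}_i$ for $i<h$. The timer $y_{i+1}$ lies outside $K_i$, so it can be set, and it survives the cancellation of $C_i$. After an objection, all nonzero timers lie in $K_{i+1}$. By induction, Eve wins after an objection exactly when she chose the value $D_{i+1}$.

So Eve must choose this value, and Adam then loses by objecting. Hence, for every $i$, the block $\mathsf{Jump}_i$ acts as $D_{i+1}$ ticks, and afterwards all nonzero timers again lie in $K_i$.

By induction on $d$, Eve wins after step 2 exactly when $s_0,\dots,s_3$ are the four arguments in the recurrence for $a_i(d)$. Truncation at $0$ does no harm, since $a_i$ is constant on the non-positive integers. She can pick these four symbols exactly when $a_i(d)=s$. ∎

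**Theorem 12.** *For every fixed nested policy $\mathcal R$ of height $h$, the problem $\mathrm{Game}(\mathcal R)$ is $h$-EXPSPACE-complete. Hardness holds for reachability games without interrupts on diagonal-free GTA with one history clock. If the future clocks and the nested policy are part of the input, the problem is Tower-complete, already for $\mathcal R=\emptyset$.*

*Proof.* The upper bounds are Theorem 7. For the lower bounds, the program starts with $\mathsf{set}\ y_1$ and goes to $\mathsf{Eval}_1(\checkmark)$. By Lemmas 10 and 11, Eve wins exactly when $\mathcal M$ accepts on a tape with $D_2-1$ inner cells. The program has size polynomial in $|\mathcal M|$, $h$ and $\log D_{h+1}$.

Take a language decided in space $\exp_h(p(n))$, for a polynomial $p$, and an input of length $n$. Let $\mathcal M$ write this input and run the decision procedure, looping instead of rejecting. Put $D_{h+1}=2^{p(n)}+1$. Then $D_2-1\ge\exp_h(p(n))$, and Lemma 9 completes a polynomial-time reduction.

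For Tower-hardness, take $\mathcal R=\emptyset$, so that $h=|X_F|$, and put $D_{h+1}=2$. Then $D_2\ge\exp_{h-1}(2)$, and an elementary number of future clocks suffices. ∎

### 4.3 Policies that are not nested

If two timers can be cancelled independently, each can serve to check the other, and there is no bound on the number of levels.

**Theorem 13.** *If $\mathcal R$ is not nested, then $\mathrm{Game}(\mathcal R)$ is undecidable. This holds for reachability games without interrupts on diagonal-free GTA with one history clock.*

*Proof.* Take incomparable sets $R,R'\in\mathcal R$, and timers $x\in R\setminus R'$ and $y\in R'\setminus R$. We never set any other timer. So each of $x$ and $y$ can be cancelled on its own.

*The computation table.* Take a deterministic Turing machine started on the first cell of a blank one-way infinite tape. It never moves off the tape, and it repeats its configuration after halting. Let *row $i$* be $\#$ followed by the first $i+2$ cells at time $i$. Let $a(0)a(1)\cdots$ be the concatenation of the rows. Each position $d$ has a row number $\operatorname{row}(d)$ and a column $\operatorname{col}(d)$, with $\#$ in column $0$. Row $2$ starts at position $7$.

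Let $g(s_0,s_1,s_2)$ be the next content of a cell that contains $s_1$ and has neighbours $s_0$ and $s_2$. A neighbour $\#$ is read as a blank. We put $g(s_0,\#,s_2)=\square$, which accounts for the new cell at the end of each row.

We use three kinds of facts about natural numbers:

- $A_s(d)$ says that $a(d)=s$;
- $\mathit{Next}(d,e)$ says that $\operatorname{col}(d)=\operatorname{col}(e)+1$;
- $\mathit{Up}(d,e)$ says that $\operatorname{col}(d)=\operatorname{col}(e)$, $\operatorname{row}(e)\ge1$ and $\operatorname{row}(d)=\operatorname{row}(e)+1$.

The axioms are the true facts $A_s(d)$ with $d\le7$. In the following rules, $b$ and $b'$ range over symbols other than $\#$, and no argument may be negative.
$$\begin{aligned}
&\text{(i)}&\mathit{Next}(d,e)&\leftarrow A_\#(d-1),\ A_\#(e)\\
&\text{(ii)}&\mathit{Next}(d,e)&\leftarrow A_b(d),\ A_{b'}(e),\ \mathit{Next}(d-1,e-1)\\
&\text{(iii)}&\mathit{Up}(d,e)&\leftarrow A_\#(d),\ A_\#(e),\ \mathit{Next}(d-1,e-1)\\
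&\text{(iv)}&\mathit{Up}(d,e)&\leftarrow A_b(d),\ A_{b'}(e),\ \mathit{Up}(d-1,e-1)\\
&\text{(v)}&A_{g(s_0,s_1,s_2)}(d)&\leftarrow \mathit{Up}(d-1,e),\ A_{s_0}(e),\ A_{s_1}(e+1),\ A_{s_2}(e+2)\\
&\text{(vi)}&A_\#(d)&\leftarrow \mathit{Up}(d-2,e),\ A_\#(e+1)
\end{aligned}$$

*The rules are sound.* This is immediate for (i), (ii) and (iv). In (iii), the row ending at $d-1$ is one longer than the row ending at $e-1$, so these rows are consecutive.

In (v), position $d-1$ has a partner in the previous row, so it is not the last of its own row. Position $e+1$ then holds the cell of $d$ one step earlier, or $\#$ if this cell is new. In (vi), position $e$ ends its row, and so $d-1$ ends the next one.

*Every true fact $A_s(d)$ is derivable.* We prove this together with the derivability of the true binary facts with $e<d$. The induction is on $d$, with unary facts first.

A true binary fact follows by (i) or (iii) if $\operatorname{col}(e)=0$, and by (ii) or (iv) otherwise. A true fact $A_s(d)$ with $d>7$ follows by (vi) if $s=\#$, and by (v) otherwise. In each case the premises are true and come earlier in the induction.

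*The program.* Eve defends a fact whose arguments are the values of timers. The control state records the predicate and which timer holds which argument. For a unary fact, the other timer is $0$.

Eve may claim that the fact is an axiom. This is checked by ticks and tests, and the play ends. Otherwise she picks a rule. For (v) and (vi), the program ticks once or twice, respectively, and Eve sets the free timer to $e$. Adam then picks a premise, which Eve must defend next.

Subtracting $1$ from the arguments of a premise is a tick. Eve loses whenever an argument would become negative. A timer that is no longer needed is cancelled.

For a premise $A_s(e+c)$ with $c\in\{1,2\}$, the timer that does not hold $e$ is cancelled, and Eve sets it to a value $d'$. Adam may cancel $e$ and continue with $A_s(d')$. He may instead check that $d'=e+c$ by ticking until both timers are $0$, and Eve then wins exactly when the equality holds.

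From a derivable fact, Eve wins by following a derivation. From a false fact, Adam can always pick a false premise or expose a wrong value $d'$, so Eve does not win.

Initially, Eve sets a timer to some $d$, picks a symbol $s$ that carries the halting state, and defends $A_s(d)$. She wins exactly when the machine halts. Lemma 9 concludes the proof. ∎

## 5 Model checking and bisimilarity

**The $\mu$-calculus.** We interpret the modal $\mu$-calculus on the configuration graph. Atomic propositions are sets of locations. There are modalities for each action, and modalities $\langle\mathsf{delay}\rangle$ and $[\mathsf{delay}]$ that range over all allowed delays.

**Corollary 14.** *Fix a policy $\mathcal R$. Model checking the $\mu$-calculus at an initial configuration of a GTA that obeys $\mathcal R$ is $h$-EXPSPACE-complete if $\mathcal R$ is nested of height $h$. It is undecidable otherwise.*

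*Proof.* The usual model-checking parity game [10] is played on the product of the GTA with the subformulas. One extra history clock forbids delays except at delay modalities. This is a GTA game of polynomial size with the same policy.

Conversely, label all transitions in Lemma 9 by $a$, and make $\mathsf{win}$ a location of Adam with no transitions. Eve's winning region is then defined by
$$\mu Z.\,\bigl(\mathit{Eve}\wedge\langle\mathsf{delay}\rangle\langle a\rangle Z\bigr)\vee\bigl(\mathit{Adam}\wedge[\mathsf{delay}][a]Z\bigr).\qquad∎$$

**MITL.** A nested policy may allow early releases of clocks that occur in diagonal constraints. The next corollary therefore covers automata outside the safe fragment treated in [1].

**Corollary 15.** *Given a GTA that obeys a nested policy, with an initial configuration and a set of Büchi locations, it is decidable whether it has an accepting non-Zeno run. It is also decidable whether all such runs satisfy a given MITL formula in the pointwise semantics.*

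*Proof.* The first question is a game in which Eve owns every location. For the second, translate the negated formula into an ordinary Büchi timed automaton [6] and take the product. This adds only history clocks. Theorem 7 applies in both cases. ∎

**Timed bisimilarity.** In a timed bisimulation, actions are matched by equal actions and delays by equal delays.

**Corollary 16.** *Timed bisimilarity of two initial configurations is Tower-complete for GTA in which all changes are checked. It is undecidable for diagonal-free GTA with two future clocks and one history clock.*

*Proof.* For the upper bound, play the bisimulation game on the product of the two automata, with disjoint clocks. Attacker chooses a common delay, or a transition that Defender must answer without delay.

Some delay is possible on only one side exactly when, after a common delay, one side has a future clock at $0$ and the other has none. Guards detect this situation, and we let Attacker win there. All changes of the product are checked, so Theorem 7 applies.

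For the lower bounds, take a game given by Lemma 9, with binary choices for Adam. Make two copies $q,q'$ of every location. Each transition of Eve receives its own action and is present in both copies. The location $\mathsf{win}$ has an extra action that $\mathsf{win}'$ lacks.

Every $q$ and $q'$ also has an action $\mathsf{probe}$ that leads to one common location. This location has a loop $x=0;[x];x=-\infty$, with action $x$, for each future clock $x$. Configurations there with different future clock values are not bisimilar. So Defender must copy released values exactly.

For a choice of Adam at $q$ between $r_1$ and $r_2$, we use Defender's forcing [16]. We add fresh locations $q_0,q_1,q_2$ and the following transitions, all guarded by $z=0$, where $\{i,j\}=\{1,2\}$:
$$q\xrightarrow{a}q_0,q_1,q_2,\qquad q'\xrightarrow{a}q_1,q_2,\qquad q_0\xrightarrow{b_i}r_i,\qquad q_i\xrightarrow{b_i}r_i',\qquad q_i\xrightarrow{b_j}r_j .$$
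To avoid identical configurations, Attacker must move to $q_0$. Defender then chooses $i$, and Attacker must continue to the pair $(r_i,r_i')$. A positive delay here disables every action other than $\mathsf{probe}$ on both sides, and does not help Attacker.

Thus Attacker plays the role of Eve, and Defender that of Adam. The two copies of the initial configuration are bisimilar exactly when Eve does not win. Theorems 12 and 13 give the two lower bounds. ∎

**Backward modalities on ordinary timed automata.** Read backwards, an ordinary clock counts down to its last reset, and takes an arbitrary value before it. It thus behaves as a future clock. We write $\langle a^-\rangle$ and $\langle\mathsf{delay}^-\rangle$ for the converse modalities. They range over all predecessor configurations, whether or not these are reachable.

**Corollary 17.** *Consider model checking of an ordinary timed automaton at a given configuration with integer clock values. For the $\mu$-calculus with only backward modalities, this problem is Tower-complete. With both forward and backward modalities it is undecidable, already for diagonal-free automata with three clocks.*

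*Proof.* Negate all clock values and regard the clocks as future clocks. Backward delays become GTA delays. A transition with guard $g$ and reset set $R$, taken backwards, becomes
$$\textstyle\bigwedge_{x\in R}x=0;\quad[R];\quad g^-\wedge\bigwedge_{x\in R}x>-\infty,\tag{3}$$
where $g^-$ is $g$ with the signs of the clocks reversed. All these changes are checked, and a first transition installs the given values. Theorem 7, applied to the model-checking game, gives the upper bound.

For the lower bounds, we implement timer programs by transitions of the form (3), labelled $a$. The value $n\ge0$ is represented by $x=-n$. An additional future clock $z$ is $0$ between instructions, so that time cannot elapse. Tests use the guards $x=0$ and $x<0$. Setting a timer is $x=0;[x];-\infty<x<0$.

A tick visits each timer $x$ in turn, and either checks $x<0$ or executes $x=0;[x];x=-1$. It then executes $z=0;[z];z=-1$, and Eve must wait for the guard $z=0$. The programs for Tower-hardness and for undecidability use $\mathsf{tick}^D$ only with $D\le2$, so single ticks suffice.

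Eve gains nothing from a non-integer value. It behaves like its ceiling until the tick at which it should expire. It then blocks time before $z$ reaches $0$, and Eve loses.

Cancelling a timer is a *forward* transition, labelled $b$, that resets its clock. With $\mathsf{win}$ as in Corollary 14, Eve's winning region is defined by
$$\mu Z.\,\bigl(\mathit{Eve}\wedge(\langle\mathsf{delay}^-\rangle\langle a^-\rangle Z\vee\langle b\rangle Z)\bigr)\vee\bigl(\mathit{Adam}\wedge[a^-]Z\bigr).$$
The Tower-hard programs of Theorem 12 cancel nothing, so for them the modality $\langle b\rangle$ can be dropped. The programs of Theorem 13 use only the clocks $x$, $y$ and $z$. ∎

## 6 Conclusion

For games on renaming-free GTA, the release policy determines both decidability and complexity. The games are decidable exactly for nested policies, and the height of the policy is the exact number of exponentials of space required. Diagonal constraints, which are central to the linear-time theory, affect neither answer.

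Our results assume that both players see the predictions and that the objective is a parity condition. They do not give synthesis for arbitrary MITL objectives, which is undecidable [7]. We also leave open the exact complexity of the one-player problems of Corollary 15. Our lower bounds depend on alternation, so these problems may be much easier, and a zone-based algorithm for unsafe GTA with nested policies would be of practical interest.
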